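# Learning Optimal Commitment When Guards Cannot Look Away

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Stackelberg security game, the defender can learn an optimal strategy from polynomially many attacker responses, provided that every subset of a schedule is itself a schedule. We determine what happens without this proviso. Suppose there are $n$ targets, and the attacker's payoff coefficients are integers of magnitude at most $W$ that satisfy the usual nondegeneracy condition. Then $O(nW)$ queries suffice to learn an exactly optimal strategy for arbitrary schedules, and $\Omega(nW)$ are necessary once $n$ exceeds a constant multiple of $\log W$. The query complexity is thus linear in the number of targets and exponential in the bit length of a payoff. We also characterize the schedule systems that admit efficient learning. Deleting a single schedule from a subset-closed game can raise the number of queries from polynomial to $2^{\Omega(\sqrt n)}$.

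## 1 Introduction

Security agencies use Stackelberg games to randomize patrols in ports, in airports and on flights [17]. The *defender* commits to a distribution over assignments of resources to *schedules*, which are sets of targets, and the *attacker* picks the target he likes best. Since the attacker's payoffs are rarely known, Letchford et al. [15] proposed learning from his responses to trial commitments. Blum, Haghtalab and Procaccia [4] showed that polynomially many responses suffice in security games, although the defender has exponentially many pure strategies. Peng et al. [16] reduced the dependence on the number of targets to cubic, and Haghtalab et al. [9] made it nearly linear.

The last three results share an assumption: the defender can withdraw coverage from one target without affecting any other. In scheduling terms, *subsets of schedules are schedules* (SSAS) [14]. Blum et al. use it to discover new regions, that is, to provoke an attack on a target that has never been attacked. But coverage is often a side effect. A boat that patrols the outer harbor passes the harbor gate, and a marshal who flies out must fly back. Games with such schedules have been studied when payoffs are known [8, 14]. How many queries does learning take when guards cannot be told to look away?

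Existing results for general Stackelberg games leave this open. The algorithms of Peng et al. [16] and Bacchiocchi et al. [1] check the vertices of best-response regions, and their bounds are exponential in $n$ even with only $n$ pure defender strategies. The algorithm of Letchford et al. [15] pays the inverse volume of the smallest region. The known exponential lower bounds concern normal-form games with an unknown payoff matrix [16], or several unknown follower types [5]. A security game has one attacker and only two unknown numbers per target.

**Our approach and results.** We show that the answer is $\Theta(nW)$, where $W$ bounds the attacker's integer coefficients and $n\ge C\log W$. For each individual schedule system, we identify a quantity that determines whether polynomially many queries suffice. We use it to classify all bounds on the schedule size and the number of resources, as Korzhyk et al. [13] did for computation with known payoffs. We also show that regions containing balls of radius $r$ can be discovered at a cost of order $r^{-1/2}$, in every dimension. The main ingredients are these:

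- We show that everything except the discovery of new regions costs $O(n\log W)$ queries in total. This part combines halving with short certificates, in the tradition of exact learning [11].
- We reduce discovery to a planar question: does an unknown line cut a known convex curve? Lines that need separate queries are in convex position, and an argument in the style of Jarník [12] shows that there are $O(W)$ of them. Convex position also governs the active learning of planar convex bodies [10].
- We build schedule systems whose curves have exponentially many corners. One construction uses Yarotsky's sawtooth approximation of the parabola [18], whose linear programming form appears in [2]; see also [3]. The other follows Carstensen's idea [6] that a small parametric network problem can count in binary.

## 2 Preliminaries

There is a set $T=\{1,\dots,n\}$ of $n\ge2$ *targets* and a set of *resources*. Each resource has a list of *schedules*, which are subsets of $T$. We do not assume that the lists are closed under subsets. A *pure strategy* assigns to each resource a schedule from its list, and covers the union of these schedules. A mixed strategy induces a *coverage vector* $\mathbf p\in[0,1]^n$, and we identify the two. The set $\mathcal P$ of implementable coverage vectors is a polytope with $0/1$ vertices.

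An *attacker* $\theta$ is given by utilities
$$U^\theta(t,p_t)=a_t-b_tp_t,\qquad b_t>0 .$$
He has *height* at most $W$ if all $a_t,b_t$ are integers of absolute value at most $W$. Throughout, $W\ge2$. Scaling does not affect his behavior, so this covers rational payoffs with a common denominator. The representation length of [4] is $L=\Theta(n\log(nW))$.

Two attackers $\theta,\theta'$ are *equivalent on* $K\subseteq T$ if there are $\alpha>0$ and $\beta$ such that $U^{\theta'}(t,\cdot)=\alpha U^\theta(t,\cdot)+\beta$ for all $t\in K$. Such attackers rank the targets of $K$ identically at every $\mathbf p$.

The *region* of target $t$ is
$$\mathcal P^\theta_t=\{\mathbf p\in\mathcal P: U^\theta(t,p_t)\ge U^\theta(j,p_j)\text{ for all }j\in T\}.$$
The attacker is *regular* if each nonempty region has nonempty interior in $\mathbb R^n$. He is *$r$-regular* if each nonempty region contains a ball of radius $r$. Blum et al. assume $2^{-L}$-regularity. We assume regularity, so $\mathcal P$ is full-dimensional. Since ties occur only on hyperplanes, a region has nonempty interior exactly when its target is the unique best response somewhere in $\mathcal P$.

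The defender's utilities $U_d(t,p_t)\in[-1,1]$ are affine and increasing in $p_t$. The attacker breaks ties in the defender's favor, so the optimal payoff is $\max_t\max_{\mathbf p\in\mathcal P^\theta_t}U_d(t,p_t)$. A strategy is *$\epsilon$-optimal* if its payoff is within $\epsilon$ of this value.

## 3 Problem Formulation and Technical Approach

The learner knows the schedules, $U_d$ and $W$, and faces an unknown regular attacker of height at most $W$. A *query* is a point of $\mathcal P$, and its answer is the attacked target. Our upper bounds are deterministic, find an exactly optimal strategy, and never query a tie. Our lower bounds hold for *weak learners*, which are randomized algorithms that output a $1$-optimal strategy with probability at least $2/3$.

To see the role of SSAS, suppose that the attacker's utilities are known on all targets except $h$. Let
$$g(x)=\min\Big\{\max_{t\ne h}U^\theta(t,p_t):\ \mathbf p\in\mathcal P,\ p_h=x\Big\}.$$
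This function is convex. Target $h$ can be attacked if and only if the unknown decreasing line $a_h-b_hx$ reaches the graph of $g$. Under SSAS, $g$ is nondecreasing, so only $x=0$ needs to be examined. Without SSAS, $g$ may decrease, and the line may cut off any one of its corners. The following definition captures this obstacle.

**Definition 1** (hiding families). *A hiding family for a nonempty set $G\subsetneq T$ is a set of regular attackers that are pairwise equivalent on $T\setminus G$, and whose sets $\bigcup_{h\in G}\mathcal P^\theta_h$ are nonempty and pairwise disjoint. The hiding number $H(\mathcal P,W)$ is the largest size of a hiding family with $|G|=1$ whose members have height at most $W$.*

**Lemma 1.** *Given a hiding family of size $N$, there are defender utilities for which every weak learner needs at least $2N/3-1$ queries against that family.*

*Proof.* Give the functions $U_d(t,\cdot)$ pairwise disjoint ranges, inside $[3/4,1]$ for $t\in G$ and inside $[-1,-3/4]$ otherwise. Ties are then broken in a fixed order. Every $1$-optimal strategy against $\theta$ lies in $E_\theta=\bigcup_{h\in G}\mathcal P^\theta_h$.

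Fix the random bits of a learner that makes at most $q$ queries. Answer each query with the best response within $T\setminus G$, which is common to the family. The queries and the output meet at most $q+1$ of the sets $E_\theta$. Against every other member, the run is identical and fails. Hence the success probability against a uniformly random member is at most $(q+1)/N$. ∎

We will show that hiding a single target is the only obstacle to efficient learning, and then determine how large a hiding family can be.

## 4 Main Results

**Theorem 1.** *(a) For every schedule system, Algorithm 1 finds an optimal strategy against any regular attacker of height at most $W$ using $O(nW)$ queries.*

*(b) There are constants $C,c>0$ such that for all $W\ge C$ and $n\ge C\log W$, there is a game with $n$ targets and one resource in which every weak learner needs $\Omega(nW)$ queries. This holds even if the attacker is known to be $cW^{-2}$-regular.*

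The balls in part (b) are much larger than those required in [4], so the hardness is due to the absence of SSAS. The next result applies to each schedule system separately.

**Theorem 2.** *Algorithm 1 uses at most $2n\,H(\mathcal P,3W)+O(n\log W)$ queries. For every $\mathcal P$ there are defender utilities for which every weak learner needs $\frac23H(\mathcal P,W)-1$ queries.*

Consequently, a class of schedule systems can be learned with $\mathrm{poly}(n,\log W)$ queries, for all defender utilities, if and only if its hiding number is at most $\mathrm{poly}(n,\log W)$. This yields a classification by schedule size and number of resources.

**Theorem 3.** *(a) With schedules of size at most one and any number of resources, $O(n\log W)$ queries suffice.*

*(b) With schedules of size at most two and one resource, $O(n^2+n\log W)$ queries suffice.*

*(c) In each of the following classes there are games with $\mathrm{poly}(n)$ pure strategies and $\log W=\mathrm{poly}(n)$ in which every weak learner needs $2^{\Omega(\sqrt n)}$ queries:*

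- *one resource and schedules of size at most three;*
- *two resources and schedules of size at most two, where adding one singleton to one list would restore SSAS.*

With known payoffs, the games in part (c) are solved by $n$ linear programs of polynomial size [7]. Finally, we determine the exponent of the ball radius.

**Theorem 4.** *If the attacker is known to be $r$-regular, then $O\big(n\log W+n\sqrt{(\log W)/r}\big)$ queries suffice for every schedule system. For all sufficiently small $r$, all $W\ge r^{-1/2}$ and all $n\ge C\log(1/r)$, some game requires $\Omega(n/\sqrt r)$ queries.*

Sections 4.1–4.3 develop the algorithm, and Sections 4.4 and 4.5 construct the hard games. The proofs of five lemmas are in Appendix A.

### 4.1 Cells and Linked Targets

Let $\Theta$ be the set of regular attackers of height at most $W$. For Theorem 4, keep only the $r$-regular ones. In either case $\log_2|\Theta|=O(n\log W)$.

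Remove from the interior of $\mathcal P$ all hyperplanes $U^\theta(t,p_t)=U^\theta(j,p_j)$, for $\theta\in\Theta$ and $t\ne j$. The components that remain are called *cells*. On a cell, each $\theta\in\Theta$ has a constant strict ranking of the targets, so we may speak of querying a cell. Two cells are *adjacent* if their closures meet in a set of dimension $n-1$. The adjacency graph is connected, because a generic segment between two cells crosses one hyperplane at a time.

The algorithm maintains the set $V\subseteq\Theta$ of attackers consistent with all answers so far. Targets $t,j$ are *linked* if all members of $V$ are equivalent on $\{t,j\}$. Exactly one increasing affine map takes $U^\theta(t,\cdot)$ to $U^{\theta'}(t,\cdot)$. Therefore being linked is an equivalence relation, and the members of $V$ are equivalent on each of its classes. As $V$ shrinks, classes can only merge.

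**Lemma 2.** *If two adjacent cells have been queried with answers $t\ne j$, then $t$ and $j$ are linked.*

*Proof.* For every $\theta\in V$, the affine function $U^\theta(t,p_t)-U^\theta(j,p_j)$ is positive on the first cell and negative on the second. It therefore vanishes on their common wall, which determines it up to a positive factor. So for $\theta,\theta'\in V$ there is $\alpha>0$ with
$$U^{\theta'}(t,p_t)-\alpha U^\theta(t,p_t)=U^{\theta'}(j,p_j)-\alpha U^\theta(j,p_j)$$
identically. The two sides depend on different variables, so both equal one constant $\beta$. ∎

### 4.2 Discovering New Regions

Let $K\neq\emptyset$ be the set of targets attacked so far, and suppose that they are pairwise linked. Fix $h\notin K$ and let $V_h=\{\theta\in V:\mathcal P^\theta_h\ne\emptyset\}$. A *sweep for $h$* is a set of cells such that every $\theta\in V_h$ prefers $h$ to all of $K$ on at least one of them.

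Fix $t_0\in K$, and normalize each attacker by subtracting $a_{t_0}$ from his utilities and dividing by $b_{t_0}$. On $K$, the normalized utilities $\bar U$ are the same for all $\theta\in V$. Define
$$f(\mathbf p)=\max_{t\in K}\bar U(t,p_t),\qquad g(x)=\min\{f(\mathbf p):\mathbf p\in\mathcal P,\ p_h=x\}.$$
The function $g$ is convex and piecewise linear on $[0,1]$. For $\theta\in V_h$, let
$$\ell_\theta(x)=\frac{a_h-a_{t_0}-b_hx}{b_{t_0}},\qquad I_\theta=\{x\in[0,1]:\ell_\theta(x)>g(x)\}.$$
The set $I_\theta$ is a relatively open interval, and it is nonempty by regularity. Let $N$ be the largest number of pairwise disjoint intervals among the $I_\theta$.

**Lemma 3.** *There is a sweep for $h$ with at most $N$ cells.*

*Proof.* A finite family of intervals with no $N+1$ pairwise disjoint members can be pierced by $N$ points. For each piercing point $x$, take $\mathbf p$ attaining $g(x)$ and a cell whose closure contains $\mathbf p$. If $x\in I_\theta$, then $\theta$ strictly prefers $h$ to all of $K$ at $\mathbf p$. The same holds near $\mathbf p$, and hence throughout the cell. ∎

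To bound $N$ we use a lattice estimate, proved in Appendix A.1.

**Lemma 4.** *A set of nonzero vectors in $\mathbb Z^3\cap[-M,M]^3$, none of which is a nonnegative combination of the others, has at most $48M$ elements.*

**Lemma 5.** *We have $N\le96W$ and $N\le2H(\mathcal P,3W)$. If all members of $\Theta$ are $r$-regular, then also $N\le1+\sqrt{(\ln W)/r}$.*

*Proof.* Take $\theta_1,\dots,\theta_N\in V_h$ whose intervals $I_1,\dots,I_N$ are disjoint and ordered from left to right. Write $\ell_i=\ell_{\theta_i}$.

*First bound.* Let $\mathbf w_i=(a_h-a_{t_0},\,b_h,\,b_{t_0})$, with the coefficients of $\theta_i$. Then $x\in I_i$ if and only if $\mathbf w_i\cdot(1,-x,-g(x))>0$. A point of $I_i$ thus gives a linear functional that is positive on $\mathbf w_i$ and nonpositive on every other $\mathbf w_j$. Apply Lemma 4 with $M=2W$.

*Second bound.* Modify each $\theta_i$ by setting $(a_j,b_j)=(a_{t_0}-2b_{t_0},\,b_{t_0})$ for all $j\notin K\cup\{h\}$. These targets are now always strictly worse than $t_0$. The modified attackers have height at most $3W$ and are equivalent on $T\setminus\{h\}$.

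They are also regular. Each $t\in K$ is still the unique best response on a cell where it was attacked, and $h$ is the unique best response somewhere because $I_i\ne\emptyset$.

If $\mathbf p$ lies in the new region of $h$, then $\ell_i(p_h)\ge g(p_h)$. Since $\ell_i-g$ is concave and positive somewhere, $p_h$ lies in the closure of $I_i$. The closures of $I_1,I_3,I_5,\dots$ are disjoint, so the odd indices give a hiding family.

*Third bound.* Let $-s_i$ be the slope of $\ell_i$, so that $s_i\in[1/W,W]$. Let $\mathbf p$ be the center of a ball of radius $r$ in $\mathcal P_h^{\theta_i}$, and put $x_i=p_h$. Raising $p_h$ by $r$ stays inside the region and does not change $f$. Hence
$$\ell_i(x_i)-rs_i\ge f(\mathbf p)\ge g(x_i).$$
In particular $x_i\in I_i$, so $\ell_j(x_i)\le g(x_i)$ for $j\ne i$. It follows that $\ell_i(x_i)-\ell_j(x_i)\ge rs_i$. Adding this inequality for the pairs $(i,i+1)$ and $(i+1,i)$ gives
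$$(s_i-s_{i+1})(x_{i+1}-x_i)\ge r(s_i+s_{i+1}).$$
Since $\ln y\ge2(y-1)/(y+1)$ for $y\ge1$, we get $(x_{i+1}-x_i)\ln(s_i/s_{i+1})\ge2r$. Take square roots, sum over $i$, and apply Cauchy–Schwarz:
$$(N-1)\sqrt{2r}\le\sqrt{(x_N-x_1)\ln(s_1/s_N)}\le\sqrt{2\ln W}.\qquad∎$$

### 4.3 The Algorithm

---

**Algorithm 1** LINK-AND-SWEEP

*After every query, remove the inconsistent attackers from $V$ and add the answer to $K$.*

1. Set $V\leftarrow\Theta$ and $K\leftarrow\emptyset$. Query any cell.
2. Label each cell by a target that the largest number of members of $V$ attack on it.
3. If two adjacent cells have labels that are not linked, query both and go to step 2.
4. If $V_h\ne\emptyset$ for some $h\notin K$, query all cells of a smallest sweep for $h$ and go to step 2.
5. Return an optimal strategy against any member of $V$.

---

**Lemma 6.** *Whenever Algorithm 1 reaches step 4, the targets of $K$ are pairwise linked. The algorithm returns an optimal strategy after at most $n-1$ sweeps and $O(n\log W)$ other queries.*

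*Proof.* Consider an execution of step 3 that makes queries. If an answer differs from the label of its cell, then at most half of $V$ survives. Otherwise Lemma 2 merges two classes. There are therefore at most $\log_2|\Theta|+n-1$ such executions.

At step 4, connectivity of the adjacency graph implies that all labels are linked. Every $t\in K$ is a label, because $V$ is unanimous on queried cells. This proves the first claim, so Lemmas 3 and 5 apply.

Call $h$ *open* if $h\notin K$ and $V_h\ne\emptyset$. A target that stops being open never becomes open again. If a sweep for $h$ produces an answer outside $K$, then that target was open, because the true attacker is in $V$, and it now joins $K$. Otherwise the sweep eliminates all of $V_h$. Each sweep thus reduces the number of open targets, which is initially at most $n-1$.

At step 5, no member of $V$ has a best response outside $K$, and all members are equivalent on $K$. They all have the same regions as the true attacker, and hence the same optimal strategies. ∎

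### 4.4 Hiding a Target Behind a Parabola

The parabola $x^2-x$ has $\Omega(W)$ decreasing tangents with integer equations of height $O(W)$. We will use one attacker for each. For this to work, the curve $g$ must follow the parabola very closely while the payoffs that generate it have constant height. The precision therefore has to come from the schedules.

Fix $m\ge1$. Let $X$ be the set of pairs $(x,\xi)$ in which $x\in[0,1]$ and
$$\xi=(c_1,\dots,c_m,\ u_1,\dots,u_m,\ z_0,\dots,z_m)$$
is nonnegative with coordinate sum at most $4$. Put $c_0=1$ and $u_0=x$. Let $\mathcal E$ consist of the following $4m+2$ affine functions: $0$, $z_m-c_m$, and, for $1\le k\le m$,
$$2c_k-c_{k-1},\qquad u_k-u_{k-1},\qquad u_k+u_{k-1}-c_{k-1},\qquad 2z_{k-1}-u_k-z_k .$$
Set $F_e=6e-z_0$ and $F=\max_{e\in\mathcal E}F_e$. At a vertex of $X$, we have $x\in\{0,1\}$, and $\xi$ is zero or four times a unit vector. There each $F_e$ is an integer in $[-52,52]$. The next lemma is proved in Appendix A.2.

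**Lemma 7.** *On $X$ we have $F(x,\xi)\ge x^2-x-4^{-m}$. For every $x\in[0,1]$ there is $\xi$ with $(x,\xi)\in X$ and $F(x,\xi)\le x^2-x-\frac34 4^{-m}$.*

**The game.** For each $e\in\mathcal E$ there is a *block* of $208$ targets, indexed by $\mathbb Z_{208}$. The remaining targets form a nonempty set $G$ of *gates*. A *patrol* is specified by a vertex $(x,\xi)$ of $X$, an offset in $\mathbb Z_{208}$, and a designated gate. It covers:

- in each block $e$, the $104-F_e(x,\xi)$ consecutive targets that start at the offset;
- every gate other than the designated one;
- the designated gate if and only if $x=1$.

There is one resource. Its schedules are the patrols, the sets obtained from patrols by deleting block targets, and the subsets of $G$.

For $h\in G$ and $\tau\in(0,1/4]$, the attacker $\theta(h,\tau)$ has the following utilities at coverage $p$:

| Target | Utility |
|---|---|
| a block target | $104-208p$ |
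| the gate $h$ | $-\tau^2-(1-2\tau)p$ |
| any other gate | $-53-p$ |

The second row is the tangent to $x^2-x$ at $\tau$. Every block has average coverage at most $3/4$, so some block target has utility at least $-52$. Hence the gates other than $h$ are never best responses.

**Lemma 8.** *Let $m\ge4$. If $h$ is a best response of $\theta(h,\tau)$ to $\mathbf p$, then $|p_h-\tau|\le2^{1-m}$, and $h$ is the only gate with coverage below $1/2$.*

*Proof.* Take a mixed strategy that implements $\mathbf p$, and let $\epsilon$ be its weight on subsets of $G$. Attribute each other schedule to a patrol from which it is obtained. Let $(x,\xi)\in X$ be the conditional mean of the vertices of these patrols; it is arbitrary if $\epsilon=1$.

The average utility in block $e$ is at least
$$104-(1-\epsilon)\big(104-F_e(x,\xi)\big)\ge F_e(x,\xi)+52\epsilon .$$
By Lemma 7, some block target has utility at least $x^2-x-4^{-m}+52\epsilon$.

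Also $p_h\ge(1-\epsilon)x$, so $p_h=x-\epsilon+\Delta$ with $\Delta\ge0$. The utility of $h$ is then at most $-\tau^2-(1-2\tau)x+\epsilon-\Delta/2$. Comparing the two bounds gives
$$(x-\tau)^2+51\epsilon+\Delta/2\le4^{-m}.$$
Thus $|p_h-\tau|\le2^{-m}+2\cdot4^{-m}\le2^{1-m}$, which gives $p_h\le3/8$. We also have $\epsilon<1/8$. A patrol misses at most one gate, so every other gate has coverage at least $1-\epsilon-p_h>1/2$. ∎

The proof of the next lemma is in Appendix A.3.

**Lemma 9.** *There is an absolute constant $c\in(0,1)$ such that $\theta(h,\tau)$ is $c4^{-m}$-regular and its region for $h$ is nonempty.*

We can now prove three of the four theorems.

*Proof of Theorem 1.* Part (a) follows from Lemmas 3, 5 and 6.

For part (b), let $J=\lfloor\sqrt{W/208}\rfloor\ge4$, and let $m$ be minimal with $2^m>4J^2$. Then $m\ge4$ and $2^m\le W$. The blocks use $208(4m+2)$ targets, so for large enough $C$ at least $n/2$ targets are gates.

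Let $h$ range over $G$, and let $\tau=i/j$ range over the $\Omega(J^2)$ reduced fractions in $(0,1/4]$ with $j\le J$. Multiply the utilities of $\theta(h,\tau)$ by $j^2$. The result has height at most $208J^2\le W$, and it is $cW^{-2}$-regular by Lemma 9.

These attackers are equivalent on $T\setminus G$. Distinct values of $\tau$ differ by at least $J^{-2}>2^{2-m}$, so by Lemma 8 their gate regions are pairwise disjoint. They form a hiding family of size $\Omega(nW)$, and Lemma 1 applies. ∎

*Proof of Theorems 2 and 4.* The upper bounds follow from Lemmas 3, 5 and 6. The lower bound in Theorem 2 is Lemma 1. The lower bound in Theorem 4 is Theorem 1(b) applied with height $\lfloor\sqrt{c/r}\rfloor\le W$. ∎

### 4.5 Small Schedules

The easy cases follow from the next lemma, proved in Appendix A.4.

**Lemma 10.** *(a) Suppose that whenever a pure strategy covers a set $S$ and $h\in S$, some pure strategy covers all of $S\setminus\{h\}$ and does not cover $h$. Then $H(\mathcal P,W)\le1$. This condition holds under SSAS, and it holds when all schedules have size at most one.*

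*(b) With one resource and schedules of size at most two, $H(\mathcal P,W)\le n$.*

The hard cases use a fractional edge cover problem whose value has many breakpoints. The construction is in Appendix A.5.

**Lemma 11.** *For every $m\ge2$ there are*

- *a graph without isolated vertices, on a vertex set $Y$ of size $O(m^2)$,*
- *strictly increasing affine functions $d_y$ with $d_y(0)>0$, for $y\in Y$, and*
- *points $0=\mu_1<\dots<\mu_{2^m}\le1$*

*with the following property. Let $Z=\{\mathbf z\ge0: z_y+z_{y'}\le1\text{ for every edge }yy'\}$. Then the convex function*
$$\rho(\mu)=\max_{\mathbf z\in Z}\sum_{y\in Y}z_yd_y(\mu)$$
*is at most $1/2$ on $[0,1]$ and is affine on none of the intervals $[\mu_i,\mu_{i+1}]$. The coefficients of the $d_y$ and the numbers $\mu_i,\rho(\mu_i)$ are rationals with $\mathrm{poly}(m)$ bits.*

*Proof of Theorem 3.* Parts (a) and (b) follow from Theorem 2 and Lemma 10. For part (c), we build two games on the graph of Lemma 11.

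*Game A* has targets $Y\cup\{h\}$ and one resource. Its schedules are $\emptyset$ and the sets $S\cup\{h\}$, where $S$ is a possibly empty subset of an edge. Put $\rho^*=\rho$.

*Game B* has targets $Y\cup\{o,h\}$ and two resources. The first can cover $\{o\}$ or any subset of an edge. The second can cover $\emptyset$, $\{h\}$ or $\{o,h\}$. The only violation of SSAS is that the second resource lacks $\{o\}$. Put
$$d_o(\mu)=1-\rho(0)(1-\mu),\qquad \rho^*=\rho+d_o-1 .$$

In both games $\mathcal P$ is full-dimensional, and each $d_t$ is strictly increasing with $d_t(0)>0$. The function $\rho^*$ is convex, strictly increasing on $[0,1]$, and affine on no $[\mu_i,\mu_{i+1}]$. We need two facts.

1. If $\mathbf p\in\mathcal P$, $\mu\in\mathbb R$, and $p_t\ge d_t(\mu)$ for all $t\ne h$, then $p_h\ge\rho^*(\mu)$.
2. For $\mu\in[0,1]$, the vector $\mathbf p(\mu)$ with $p_h=\rho^*(\mu)$ and $p_t=d_t(\mu)$ for $t\ne h$ is implementable. Moreover, $\mathbf p(0)$ remains implementable if any one coordinate $t\neq h$ is set to zero.

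For the first fact, fix $\mathbf z\in Z$. Every pure strategy of Game A satisfies $\sum_yz_yp_y\le p_h$. Every pure strategy of Game B satisfies $\sum_yz_yp_y+p_o-1\le p_h$. These inequalities extend to $\mathcal P$, and we maximize over $\mathbf z$.

For the second fact, linear programming duality gives weights on the edges, of total $\rho(\mu)$, that cover each $y$ to extent at least $d_y(\mu)$. By passing to subsets of edges we make the coverage exact. In Game A, put the remaining probability on $\emptyset$.

In Game B, put the first resource's remaining probability on $\{o\}$. Note that $0\le\rho^*(\mu)\le\rho(\mu)$. Let the second resource play $\{o,h\}$ on an event of probability $\rho^*(\mu)$ on which the first does not cover $o$, and $\emptyset$ otherwise. Then $p_o=1-\rho(\mu)+\rho^*(\mu)=d_o(\mu)$.

Targets in $Y$ can always be dropped from schedules. At $\mu=0$ the second resource is idle, so $o$ can be dropped as well. This proves the second fact.

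For odd $i<2^m$, let $\Lambda_i$ be the increasing affine function that agrees with $\rho^*$ at $\mu_i$ and $\mu_{i+1}$. Then $\Lambda_i>\rho^*$ strictly between these points, and $\Lambda_i<\rho^*$ outside $[\mu_i,\mu_{i+1}]$. Define the attacker $\theta_i$ by
$$U^{\theta_i}(t,p)=-d_t^{-1}(p)\quad(t\ne h),\qquad U^{\theta_i}(h,p)=-\Lambda_i^{-1}(p).$$
Given $\mathbf p\in\mathcal P$, let $\mu=\min_{t\ne h}d_t^{-1}(p_t)$, which does not depend on $i$. If $h$ is a best response of $\theta_i$, then $\rho^*(\mu)\le p_h\le\Lambda_i(\mu)$, so $\mu\in[\mu_i,\mu_{i+1}]$. The regions of $h$ are therefore pairwise disjoint.

It remains to check regularity. For $\mu_i<\mu<\mu_{i+1}$, target $h$ is the unique best response to $\mathbf p(\mu)$. At $\mathbf p(0)$ all utilities are at most zero, and dropping a target $t\ne h$ makes its utility positive. So every target is the unique best response somewhere.

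After clearing denominators, the $\theta_i$ form a hiding family of size $2^{m-1}=2^{\Omega(\sqrt n)}$ and height $2^{\mathrm{poly}(n)}$. Lemma 1 completes the proof. ∎

## 5 Discussion

Closure under subsets looks like a modeling convenience, but the polynomial guarantees for learning in security games depend on it. Lemma 10(a) gives a weaker condition that still suffices: the defender must be able to leave any one target uncovered while keeping the rest covered. When even that is impossible, $O(nW)$ queries still suffice, which is modest if payoffs lie on a coarse scale.

Our bounds concern queries only. Algorithm 1 enumerates attackers and cells, and it does not run in polynomial time. Some inefficiency is expected, since optimal commitment is NP-hard even with known payoffs [13]. The queries themselves are short: each cell is defined by inequalities with $\mathrm{poly}(n,\log W)$ bits, and so contains a rational point of polynomial length.

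Two quantitative gaps remain. The dependence on $r$ in Theorem 4 is tight only up to a factor $\sqrt{\log W}$ and an additive $n\log W$. We also do not know whether the exponent $\sqrt n$ in Theorem 3(c) can be raised to $n$, as Theorem 1(b) shows it can be for large schedules.

# Appendix

## A Omitted Proofs of Lemmas

### A.1 Proof of Lemma 4

Map each vector $\mathbf w$ to $\mathbf w/\|\mathbf w\|_\infty$, which lies on one of the six faces of $[-1,1]^3$. The images are distinct. It suffices to show that a face with $k\ge3$ images has $k\le8M$.

No image is a convex combination of the others, so the images on the face are the vertices of a convex $k$-gon. Twice the area of a triangle on three of them is
$$\frac{|\det(\mathbf w,\mathbf w',\mathbf w'')|}{\|\mathbf w\|_\infty\|\mathbf w'\|_\infty\|\mathbf w''\|_\infty}\ge M^{-3},$$
because the determinant is a nonzero integer.

The side lengths $l_i$ of the polygon sum to at most $8$, and its exterior angles $\alpha_i$ sum to $2\pi$. Twice the area of the triangle on three consecutive vertices is $l_il_{i+1}\sin\alpha_i\le l_il_{i+1}\alpha_i$. Taking the geometric mean over $i$ and applying the AM–GM inequality gives
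$$M^{-3}\le(8/k)^2(2\pi/k).$$
Hence $k\le(128\pi)^{1/3}M<8M$. ∎

### A.2 Proof of Lemma 7

For $u\ge0$ define
$$\phi_k(u)=u\max\{0,2^{-k}-u\},\qquad \psi_k(u)=2^{-k}u+\phi_k(u),$$
$$\omega_k(u)=\max\{0,\min\{u,\,2^{1-k}-u\}\}.$$
We have $\psi_k(u)=u(2^{1-k}-u)$ on $[0,2^{-k}]$, and $\psi_k(u)=2^{-k}u$ beyond that interval. So $\psi_k$ is nondecreasing and $2^{1-k}$-Lipschitz. Since $\omega_k(u)\in[0,2^{-k}]$, we also have
$$\psi_k(\omega_k(u))=\phi_{k-1}(u).\tag{1}$$

*Lower bound.* Let $\eta=\max_{e\in\mathcal E}e(x,\xi)\ge0$, so that $F=6\eta-z_0$. By induction, $c_k\le2^{-k}+\eta$. Hence $u_k\le u_{k-1}+\eta$ and $u_k\le2^{1-k}-u_{k-1}+2\eta$. Together these give $u_k\le\omega_k(u_{k-1})+2\eta$. By (1),
$$2^{-k}u_k+\phi_k(u_k)=\psi_k(u_k)\le\phi_{k-1}(u_{k-1})+2^{2-k}\eta .$$
Summing over $k$ yields $\sum_{k=1}^m2^{-k}u_k\le x(1-x)+4\eta$.

Next, $z_{k-1}\le(u_k+z_k+\eta)/2$ and $z_m\le2^{-m}+2\eta$. Therefore
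$$z_0\le\sum_{k=1}^m2^{-k}(u_k+\eta)+2^{-m}z_m\le x(1-x)+4^{-m}+6\eta ,$$
which is the claimed bound.

*Upper bound.* Set $c_k=2^{-k}$, $u_k=\omega_k(u_{k-1})$, $z_m=2^{-m}$ and $z_{k-1}=(u_k+z_k)/2$. Every coordinate with index $k$ lies in $[0,2^{-k}]$, so the coordinates of $\xi$ sum to at most $4$. Every $e\in\mathcal E$ is nonpositive at this point, so $F=-z_0$. By (1),
$$z_0=\sum_{k=1}^m2^{-k}u_k+4^{-m}=x(1-x)-\phi_m(u_m)+4^{-m}.$$
Finally, $\phi_m\le4^{-m}/4$. ∎

### A.3 Proof of Lemma 9

Let $B$ be the set of block targets. Their coverage can be lowered freely. A patrol with $x=1$ and a uniformly random offset covers all gates, and covers each block target with probability at least $1/4$. Hence $\{1\}^G\times[0,1/4]^B\subseteq\mathcal P$. The subsets of $G$ give $[0,1]^G\times\{0\}^B\subseteq\mathcal P$. Averaging the two sets shows that $[1/2,1]^G\times[0,1/8]^B\subseteq\mathcal P$. So $\mathcal P$ contains a ball of radius $1/16$.

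Let $\delta=\frac344^{-m}$, and suppose that a target $t$ beats all others by at least $\delta$ at some $\mathbf p\in\mathcal P$. Shrink $\mathcal P$ toward $\mathbf p$ by the factor $\delta/416$. On the shrunken copy, each coordinate differs from its value at $\mathbf p$ by at most $\delta/416$, and so each utility differs by at most $\delta/2$. Thus the region of $t$ contains a ball of radius $\delta/6656$. It remains to find such a point for $h$ and for each block target.

Take $\xi$ from Lemma 7 with $x=\tau$, and write $(\tau,\xi)$ as a mixture of vertices of $X$. Play the corresponding patrols, with designated gate $h$ and a uniformly random offset. Each target in block $e$ then has utility $F_e(\tau,\xi)\le\tau^2-\tau-\delta$. Gate $h$ has coverage $\tau$ and utility $\tau^2-\tau$, and the other gates have utility at most $-53$. So $h$ wins by at least $\delta$.

All utilities at this point are negative. Deleting a block target from every schedule used raises its utility to $104$ and changes no other utility, so that target also wins by at least $\delta$. ∎

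### A.4 Proof of Lemma 10

Consider a hiding family for $\{h\}$. Rescale its members so that their utilities $a_t-b_tp_t$ coincide for $t\ne h$. Let $f(\mathbf p)=\max_{t\ne h}(a_t-b_tp_t)$, let $v_0=\min_{\mathcal P}f$, and fix a mixed strategy $\mathbf s$ that attains $v_0$. It suffices to find a small set of points that meets every member's region for $h$.

(a) In $\mathbf s$, replace each pure strategy that covers $h$ by the one provided by the hypothesis. The resulting point has $p_h=0$ and $f=v_0$, so it belongs to every nonempty region of $h$.

The hypothesis is immediate under SSAS. For schedules of size at most one, full-dimensionality gives a pure strategy that misses $h$. Every resource therefore has a schedule other than $\{h\}$, and we reassign the resources that cover $h$.

(b) Let $D$ be the set of targets $t\ne h$ for which $\{t,h\}$ is the only schedule containing $t$. For $t\in D$ put $q_t(v)=\max\{0,(a_t-v)/b_t\}$, and let $\chi(v)=\sum_{t\in D}q_t(v)$. Every $\mathbf p\in\mathcal P$ satisfies
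$$p_h\ge\sum_{t\in D}p_t\ge\chi(f(\mathbf p)).$$

Conversely, fix $v\ge v_0$ and modify $\mathbf s$ as follows.

- Replace each schedule $\{t,h\}$ with $t\notin D$ by another schedule containing $t$. That schedule avoids $h$, since its size is at most two.
- For $t\in D$, lower the probability of $\{t,h\}$ to $q_t(v)$.
- Move the freed probability, together with any probability on $\{h\}$, to a schedule that avoids $h$.

The result is a point $\mathbf p^v\in\mathcal P$ with $f(\mathbf p^v)\le v$ and $p^v_h=\chi(v)$.

Now let $\theta$ be a member of the family and take $\mathbf p\in\mathcal P_h^\theta$. The function $v\mapsto U^\theta(h,\chi(v))-v$ is nonnegative at $v=f(\mathbf p)$. On $[v_0,\infty)$ it is piecewise linear, has breakpoints only among the numbers $a_t$ for $t\in D$, and tends to $-\infty$. So it is nonnegative at $v_0$ or at one of these breakpoints, and the corresponding $\mathbf p^v$ lies in $\mathcal P_h^\theta$. There are at most $n$ such points, and they do not depend on $\theta$. ∎

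### A.5 Proof of Lemma 11

The vertices are $y_k$ and $\bar y_k$ for $1\le k\le m$, and $y_{jk}$ for $1\le j<k\le m$. The edges are $y_k\bar y_k$, $y_{jk}y_j$ and $y_{jk}\bar y_k$. Put $\beta_k=\sum_{j<k}4^{-j}+4^{-k}/2$. For $\lambda\in[0,1]$ define the weights
$$w_\lambda(y_k)=2+8^{-k}(\lambda-\beta_k),\qquad w_\lambda(\bar y_k)=2,\qquad w_\lambda(y_{jk})=4^{-j}8^{-k}.$$
They lie in $(0,3)$, and the vertices $y_{jk}$ have total weight below $1$. For $\sigma\in\{0,1\}^m$, let $\lambda_\sigma=\sum_k\sigma_k4^{-k}<1/3$.

*Claim. The maximizer of $w_{\lambda_\sigma}\cdot\mathbf z$ over $Z$ is unique and integral, and it has $z_{y_k}=\sigma_k$ for all $k$.*

Let $\mathbf z$ be a maximizer and write $x_k=z_{y_k}$. Then $z_{\bar y_k}=1-x_k$. Otherwise we could raise $z_{\bar y_k}$ by the slack, lower each $z_{y_{jk}}$ by at most the same amount to stay feasible, and gain weight. It follows that $z_{y_{jk}}=\min\{1-x_j,x_k\}$. Every $\mathbf x\in[0,1]^m$ gives a feasible point in this way. Its value is $2m+\sum_k8^{-k}\Phi_k(\mathbf x)$, where
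$$\Phi_k(\mathbf x)=x_k(\lambda_\sigma-\beta_k)+\sum_{j<k}4^{-j}\min\{1-x_j,x_k\}.$$

Let $\delta_j=|x_j-\sigma_j|$. Then $\min\{1-x_j,x_k\}\le(1-\sigma_j)x_k+\delta_j$, with equality at $\mathbf x=\sigma$. After this substitution, the coefficient of $x_k$ in $\Phi_k$ is
$$\lambda_\sigma-\beta_k+\sum_{j<k}4^{-j}(1-\sigma_j)=\sum_{j\ge k}\sigma_j4^{-j}-4^{-k}/2 .$$
This is at least $4^{-k}/2$ if $\sigma_k=1$, and at most $-4^{-k}/6$ if $\sigma_k=0$. Therefore
$$\Phi_k(\mathbf x)-\Phi_k(\sigma)\le-4^{-k}\delta_k/6+\sum_{j<k}4^{-j}\delta_j .$$
Since $\sum_{k>j}8^{-k}\le8^{-j}/7$, we obtain
$$\sum_k8^{-k}\big(\Phi_k(\mathbf x)-\Phi_k(\sigma)\big)\le\Big(\frac17-\frac16\Big)\sum_j32^{-j}\delta_j .$$
The right side is negative unless $\mathbf x=\sigma$, which proves the claim.

Now define
$$d_y(\mu)=\frac{w_0(y)+\mu\,w_1(y)}{12|Y|}.$$
These functions are strictly increasing and positive at $0$, and their sum is at most $1/2$ on $[0,1]$. Since $Z\subseteq[0,1]^Y$, also $\rho\le1/2$ there.

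For $\mu\ge0$, the vector $(d_y(\mu))_y$ is a positive multiple of $w_{\mu/(1+\mu)}$. Let the $\mu_i$ be the numbers $\lambda_\sigma/(1-\lambda_\sigma)$ in increasing order. By the claim, the maximizers at these points are unique and pairwise distinct. If $\rho$ were affine on $[\mu_i,\mu_{i+1}]$, a maximizer at the midpoint would be a maximizer at both endpoints, which is impossible. The bounds on bit length follow from the formulas above and the integrality of the maximizers. ∎
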